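# Stability of Outer Nesterov Momentum at Every Moment Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-phase training, workers run $K$ local SGD steps and an outer Nesterov step acts on their averaged displacement. Sharma et al. (2026) proved that, on random quadratics, this iteration is mean-square stable exactly when its mean dynamics are stable and its noise fits within a budget. We extend that criterion to every moment order $1\le p\le\infty$, add a sharp comparison of convergence rates across momenta, and show that the range of $p$ cannot be enlarged. The comparison rests on an exact identity: a run with low momentum is the average of runs with higher momentum that skip outer steps at random. For long blocks we compute the stability boundary explicitly, in any dimension and at every finite order, down to almost-sure stability. This gives the exact exponential rate of the number of workers required. It also shows that adding workers can turn almost-sure convergence into almost-sure divergence.

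## 1 Introduction

Methods such as local SGD and DiLoCo (Stich, 2019; Douillard et al., 2023) save communication by synchronizing rarely. At outer step $t$, each of $W$ workers takes $K$ SGD steps from the common point $\theta_t$. The *pseudo-gradient* $P_t(\theta_t)$ is $\theta_t$ minus the average of their end points, and the outer update is

$$
u_t=\beta u_{t-1}+P_t(\theta_t),\qquad \theta_{t+1}=\theta_t-\alpha\bigl(\beta u_t+P_t(\theta_t)\bigr),\tag{1}
$$

with rate $\alpha>0$, momentum $0\le\beta<1$ and an empty initial buffer $u_{-1}=0$.

Sharma et al. (2026) determined when (1) is stable in mean square. Since the noise is multiplicative, however, each moment has its own boundary. High moments govern rare large excursions, while moments of order near zero govern a typical run. The mean-square theory reaches neither, because it relies on a closed recursion for second moments.

We make the following contributions.

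1. We prove an exact criterion, split into a mean condition and a noise budget, for every $1\le p\le\infty$ (Theorem 1). The case $p=2$ recovers the main theorem of Sharma et al. For $p<2$ the noise may have infinite variance. The theorem includes a sharp inequality between the rates at two momenta, which is new even at $p=2$.
2. We prove the step-skipping identity behind that inequality (Theorem 2). It also orders stationary distributions and applies to dependent blocks (Corollary 4, Proposition 5).
3. We evaluate the boundary for long blocks at every order $0\le p<\infty$ (Theorem 3). This yields the exact growth rate of the required number of workers, for which Sharma et al. give a lower bound at $p=2$ (Corollary 6).
4. We show that for every $p\in(0,1)$ the picture changes: the mean condition is unnecessary, momentum can stabilize, and averaging can destabilize (Proposition 8).

## 2 Related Work

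The closest work is Sharma et al. (2026), whose model and notation we adopt. It builds on the mean-square threshold for SGD of Mulayoff and Michaeli (2024) and on the two-phase analysis of Agarwala (2026). To compare two momenta, Sharma et al. construct an analytic self-map of the unit disc and apply Littlewood's subordination principle in $H^2$. We use the same map. Our observation is that it is a probability generating function, and that it relates the two runs path by path. Cai et al. (2026) and Wang et al. (2026) give further second-moment stability results for momentum methods. Wu (2026) gives sufficient conditions for $L^p$ contraction of stochastic Nesterov, which also cover nonlinear gradients.

The growth rate of the $p$-th moment of a random matrix product is known as the $p$-radius. That it decides stability, and that it has a Kronecker-power formula for even $p$, are known facts (Protasov, 1997; Ogura and Martin, 2014). For SGD without momentum, Gürbüzbalaban et al. (2021) relate it to the tail index and prove monotonicity in the batch size at orders $p\ge1$, and Chemnitz and Engel (2025) study the Lyapunov exponent. Our bound in Theorem 1(iii) adapts the use of uniform smoothness for matrix products by Huang et al. (2022).

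Averages of exponentially many random products are related to the random energy model (Derrida, 1981), and our exponents have the form familiar from the moments of its partition function (Gardner and Derrida, 1989). Huang and Hanin (2026) develop this connection for the top singular value of a sum of Gaussian matrix products. Theorem 3 allows any bounded law of symmetric factors with a contracting mean, and concerns the outer recurrence that such averages drive.

## 3 Setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, with the essential supremum at $p=\infty$. The spectral radius is $\rho(\cdot)$.

### 3.1 Block operator and stability of order $p$

Suppose the minibatch losses are quadratics on $\mathbb R^d$ with a shared minimizer $\theta^*$. Then $P_t(\theta)=D_t(\theta-\theta^*)$ for a random matrix $D_t$, the *block operator*. With $e_t=\theta_t-\theta^*$, $z_t=(e_t,u_{t-1})$ and $\gamma=\alpha(1+\beta)$, the update (1) becomes

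$$
z_{t+1}=\mathsf T(D_t)z_t,\qquad
\mathsf T(D)=\begin{bmatrix}I-\gamma D&-\alpha\beta^2I\\ D&\beta I\end{bmatrix}.\tag{2}
$$

Setting $\mathsf B=\begin{bmatrix}-\gamma I\\ I\end{bmatrix}$ and $\mathsf E=[\,I\;\;0\,]$, we have $\mathsf T(D)=\mathsf T(D')+\mathsf B(D-D')\mathsf E$.

**Assumption 1.** The $D_t$ are independent copies of a real random matrix $D$ with $\|D\|_p<\infty$.

**Definition 1.** For $0<p\le\infty$, the recurrence (2) is *$L^p$-stable* if $\|z_t\|_p\to0$ for every deterministic $z_0$.

Let $Y_t=\mathsf T(D_{t-1})\cdots\mathsf T(D_0)$. By submultiplicativity, the *rates*

$$
\rho_p=\lim_t\|Y_t\|_p^{1/t}=\inf_t\|Y_t\|_p^{1/t},\qquad \rho_0=\exp\lim_t\tfrac1t\,\mathbb E\log\|Y_t\|
$$

exist, and they are non-decreasing in $p\in[0,\infty]$. The Furstenberg–Kesten theorem gives $\|Y_t\|^{1/t}\to\rho_0$ almost surely, so $\rho_0<1$ implies almost-sure convergence.

### 3.2 Moment growth of the inner steps

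An inner step at rate $\eta$ with minibatch Hessian $H$ multiplies the error by $Q=I-\eta H$. Let $M_K$ be a product of $K$ independent copies of $Q$, and let $\widehat M$ be the average of $W$ independent copies of $M_K$. In this model $D=I-\widehat M$. Our results on long blocks use the following assumption.

**Assumption 2.** $Q$ is symmetric, bounded and not almost surely constant, and $\bar Q=\mathbb EQ$ satisfies $\rho(\bar Q)<1$.

Call a subspace *invariant* if every matrix in the support of $Q$ maps it into itself. By symmetry, $\mathbb R^d$ is an orthogonal sum of minimal nonzero invariant subspaces, and (2) decouples along them. Let $V_1,V_2,\dots$ be the *noisy components*, the summands on which $Q$ is not constant. For $q>0$ define

$$
\Lambda_i(q)=\lim_{K\to\infty}\tfrac1K\log\mathbb E\bigl\|M_K|_{V_i}\bigr\|^q .
$$

This function is convex by Hölder's inequality and finite by Appendix A.5. In one dimension it equals $\log\mathbb E|Q|^q$.

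## 4 The Stability Boundary

### 4.1 The loop operator

For $p\ge1$ put $\bar D=\mathbb ED$, $\Delta=D-\bar D$, $A=\mathsf T(\bar D)$ and $\Phi_t=\mathsf EA^t\mathsf B$. Let

$$
\mathcal V(X)=\mathbb E[\Delta X\Delta^\top],\qquad \mathcal G(X)=\sum_{t\ge0}\Phi_tX\Phi_t^\top .
$$

Theorem 1 of Sharma et al. (2026) states that, if $\|D\|_2<\infty$, then (2) is $L^2$-stable if and only if $\rho(A)<1$ and $\rho(\mathcal V\circ\mathcal G)<1$. It also states that, when $\bar D$ has real eigenvalues $\lambda$, the *mean condition* $\rho(A)<1$ is

$$
0<\alpha\lambda<\alpha_{\max}:=\frac{2(1+\beta)}{1+2\beta}\quad\text{for every }\lambda.
$$

At other orders we follow the error process itself around the feedback loop. Let $\mathcal X_p$ be the Banach space of sequences of random vectors $(x_t)_{t\ge0}$, with $x_t$ a function of $D_0,\dots,D_{t-1}$, under the norm $\sum_t\|x_t\|_p$. When $\rho(A)<1$, define the *loop operator* and the *gain of order $p$* by

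$$
(\mathcal Hx)_t=\sum_{s<t}\Phi_{t-1-s}\Delta_sx_s,\qquad
g_p=\sup\{r>0:\ r\mathcal I-\mathcal H\text{ is not invertible on }\mathcal X_p\},
$$

with $\sup\emptyset=0$. Independence gives

$$
g_p\le\|\mathcal H\|\le\|\Delta\|_p\sum_t\|\Phi_t\|.\tag{3}
$$

Write $D^\sigma=\bar D+\sigma\Delta$ for the block operator with its noise scaled by $\sigma\ge0$. Finally, consider the ratios $\|v^\top\Delta e\|_p/\|v^\top\Delta e\|_2$ over vectors $v,e$ for which the denominator is nonzero. Let $c_p$ be their supremum if $p\ge2$ and their infimum if $p\le2$, with $c_p=1$ if $\Delta=0$.

### 4.2 The mean condition and the noise budget

To compare rates across momenta, set $\chi_0(r)=r$ and, for $\beta>0$,

$$
\chi_\beta(r)=\frac{s^2}{(1+\beta)s-\beta},\qquad s=\max\Bigl\{r,\frac{2\beta}{1+\beta}\Bigr\}.
$$

This function is continuous and non-decreasing in $r$, and $\chi_\beta(r)<1$ exactly when $r<1$.

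> **Theorem 1 (Exact criterion and noise budget at every order).** Let $1\le p\le\infty$ and let Assumption 1 hold.
>
> (i) The recurrence is $L^p$-stable if and only if $\rho_p<1$. It suffices that $\|e_t\|_p\to0$ from every start with an empty buffer.
>
> (ii) $\rho_p<1$ if and only if $\rho(A)<1$ and $g_p<1$. Under the mean condition, $D^\sigma$ is $L^p$-stable exactly when $\sigma g_p<1$, so $1/g_p$ is the noise budget.
>
> (iii) Assume the mean condition. For even $p$, $1/g_p$ is the smallest positive root of the polynomial $\sigma\mapsto\det\bigl(I-\mathbb E[\mathsf T(D^\sigma)^{\otimes p}]\bigr)$, and $g_p=0$ if there is none. If $1<p<\infty$ and $\|D\|_2<\infty$, then
> $$g_p^2\ \text{ lies between }\ \rho(\mathcal V\circ\mathcal G)\ \text{ and }\ (p-1)\,c_p^2\,\rho(\mathcal V\circ\mathcal G).$$
> The factor $p-1$ is optimal.
>
> (iv) Fix $\alpha$ and the law of $D$, and let $\beta\le\beta'$. Then
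> $$\chi_\beta\bigl(\rho_p(\beta)\bigr)\le\chi_{\beta'}\bigl(\rho_p(\beta')\bigr).\tag{4}$$
> Equality holds for every constant scalar $D$ with $1-\alpha D\ge4\beta'/(1+\beta')^2$. In particular, $L^p$-stability at $\beta'$ implies it at $\beta$. If the mean condition holds at $\beta'$, it holds at $\beta$, and $g_p(\beta)\le g_p(\beta')$.

At $p=2$ the two bounds in (iii) coincide, and (ii) becomes the criterion of Sharma et al. Part (i) is the standard $p$-radius criterion, supplemented by the statement about empty buffers.

For $p\ge2$, the proof of (iii) also gives a dimension-free rule. Under the mean condition, $W>(p-1)c_p^2\rho(\mathcal V\circ\mathcal G)$ workers suffice, with $c_p$ and $\mathcal V$ computed for one worker.

To read (iv), note that for $r\ge2\beta/(1+\beta)$, the noiseless scalar problem with $1-\alpha D=\chi_\beta(r)$ has rate $r$. As long as that problem remains overdamped, raising the momentum improves no random problem of the same rate by more than it improves this one.

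### 4.3 Lower momentum as an average over skipped steps

For $0\le\beta<\beta'<1$, let $\psi_\beta(\zeta)=(1+\beta)\zeta-\beta\zeta^2$ and

$$
\nu(\zeta)=\sum_{k\ge1}\nu_k\zeta^k=\frac{1+\beta'-\sqrt{(1+\beta')^2-4\beta'\psi_\beta(\zeta)}}{2\beta'} .
$$

For a finite set $J$ of outer steps, let $\theta^{\beta'}[J]$ be the result of running (1) with momentum $\beta'$, from $\theta_0$ and an empty buffer, using only the maps $P_j$ with $j\in J$, in increasing order.

> **Theorem 2 (Step-skipping identity).** The numbers $\nu_k$ form a probability distribution with mean $(1-\beta)/(1-\beta')$. Let $\tau_1,\tau_2,\dots$ be independent with this law, and let $J_t$ consist of the non-negative numbers among $t-\tau_1,\ t-\tau_1-\tau_2,\dots$. For any affine maps $P_0,P_1,\dots$, the run with momentum $\beta$ from the same start satisfies
> $$\theta^\beta_t=\mathbb E_\tau\,\theta^{\beta'}[J_t]\qquad\text{for all }t\ge0.\tag{5}$$

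The maps need not commute, and the law of $J_t$ does not depend on them. Thus (5) holds for each realization of the minibatches.

### 4.4 The boundary for long blocks

Let $W=W_K$ satisfy $K^{-1}\log W_K\to w\in[0,\infty)$. A fixed number of workers corresponds to $w=0$. Define

$$
\varphi_i(q,w)=\frac{\Lambda_i(q)-(q-1)w}{q},\qquad
F_p(w)=\max_i\begin{cases}
\max\{\varphi_i(2,w),\varphi_i(p,w)\},&2\le p<\infty,\\
\min_{p\le q\le2}\varphi_i(q,w),&0<p\le2,\\
\inf_{0<q\le2}\varphi_i(q,w),&p=0.
\end{cases}
$$

> **Theorem 3 (Long blocks).** Let Assumption 2 hold, let $0\le p<\infty$, and fix $(\alpha,\beta)$ as $K\to\infty$.
>
> (i) If $F_p(w)<0$ and $\alpha<\alpha_{\max}$, then $\rho_p<1$ for all large $K$.
>
> (ii) If $p>0$ and $F_p(w)>0$, then $K^{-1}\log\rho_p\to F_p(w)$.
>
> (iii) If $p\ge1$ and $\alpha<\alpha_{\max}$, then $K^{-1}\log g_p\to F_p(w)$.
>
> (iv) Suppose $F_0(w)>0$, $w>0$ and $Q$ has a bounded inverse. For Lebesgue-almost every $\alpha$ and every $\beta$, $K^{-1}\log\rho_0\to F_0(w)$. Moreover, for all large $K$, $\|z_t\|\to\infty$ almost surely whenever $e_0$ has a nonzero projection on a component attaining $F_0(w)$.

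## 5 Implications for $\beta$, $K$ and $W$

### 5.1 Outer momentum widens the stationary distribution

Without a shared minimizer, the pseudo-gradient is $P_t(\theta)=D_t\theta+\xi_t$, and stable runs converge in distribution.

> **Corollary 4 (Stationary laws).** Let the pairs $(D_t,\xi_t)$ be i.i.d. and integrable, and let $\beta\le\beta'$ with $\rho_1(\beta')<1$. Both runs converge in law, and their limits satisfy $\mathbb Ef(\theta_\infty^\beta)\le\mathbb Ef(\theta_\infty^{\beta'})$ for every convex $f:\mathbb R^d\to\mathbb R$.

At fixed $\alpha$, raising the momentum therefore keeps the stationary mean and cannot lower any convex stationary loss.

Identity (5) also lets us drop independence. Let $\mathcal P$ be a set of matrix laws with uniformly bounded $L^p$ norms. Call $(D_t)$ *admissible* if, for some filtration, $D_t$ is $\mathcal F_{t+1}$-measurable and its conditional law given $\mathcal F_t$ lies in $\mathcal P$. This allows block lengths, worker counts and curvatures to depend on the history of the run.

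> **Proposition 5 (Dependent blocks).** Let $1\le p\le\infty$, and define $\rho_p$ from the supremum of $\|Y_t\|_p$ over admissible sequences. Then (4) holds, and so does Theorem 1(i) with convergence uniform over admissible sequences.

### 5.2 Local steps and the number of workers

Let $W_p^\star(K)$ be the least number of workers that gives $L^p$-stability.

> **Corollary 6 (Worker exponent).** Under Assumption 2, let $1<p<\infty$ and $\alpha<\alpha_{\max}$. Then $K^{-1}\log W_p^\star(K)\to\max\{0,w_p\}$, where
> $$w_p=\max_i\min_{p\le q\le2}\frac{\Lambda_i(q)}{q-1}\quad(p\le2),\qquad w_p=\max_i\max\Bigl\{\Lambda_i(2),\frac{\Lambda_i(p)}{p-1}\Bigr\}\quad(p\ge2).$$

At $p=2$ this shows that the lower bound of order $\rho(\mathbb E[Q\otimes Q])^K$ in Sharma et al. has the correct exponent. Other orders can behave very differently. Let $Q=1/4$ with probability $7/8$ and $Q=-4$ otherwise. For large $K$, one worker suffices at $p=1$, while the count grows roughly as $2.05^K$ at $p=2$ and $3.17^K$ at $p=4$.

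### 5.3 Averaging and a fixed total batch

The two comparisons between worker configurations in Sharma et al. also extend to all convex functions.

> **Proposition 7 (Averaging and splitting).** Let $f$ be a convex function on matrices, and let the block operators be integrable.
>
> (a) With i.i.d. workers, $\mathbb Ef(Y_t)$ is non-increasing in $W$.
>
> (b) With samples drawn with replacement and $W$ dividing $b$, $\mathbb Ef(Y_t)$ is no larger for one worker with batch $b$ than for $W$ workers with batch $b/W$.
>
> For $p\ge1$, the same orderings hold for $\rho_p$ and $g_p$ whenever these are defined.

### 5.4 Below the first moment

> **Proposition 8 (The range $p\ge1$ is optimal).** Let $0<p<1$.
>
> (a) Some bounded scalar block law is $L^p$-stable although the mean condition fails.
>
> (b) Some bounded scalar block law satisfies the mean condition for all $\beta$, is not $L^p$-stable at $\beta=0$, and is $L^p$-stable for all small $\beta>0$.
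>
> (c) Under Assumption 2, suppose $\max_i\Lambda_i(p)<0<\max_i\Lambda_i(1)$ and $\alpha<\alpha_{\max}$. Then $F_0(w)>0$ for some $w>0$. For all large $K$, one worker is $L^p$-stable, while $\lceil e^{wK}\rceil$ workers are unstable at every positive order. Such models exist for each $p$.

**Example 9 (Convergence, divergence, convergence).** Take $d=1$ and $\eta=1$, with curvature $3/4$ with probability $3/4$ and curvature $5$ otherwise. Then $\bar Q=-13/16$, and

$$
\mathbb E|Q|^{1/2}=\tfrac78,\qquad 2^{1-q}\,\mathbb E|Q|^q=\tfrac12\bigl(3\cdot8^{-q}+2^q\bigr)\ge\tfrac2{\sqrt3},\qquad \mathbb EQ^2=\tfrac{259}{64}<5 .
$$

The middle bound is the AM–GM inequality. Hence $F_{1/2}(0)<0$, $F_0(\log2)>0$ and $F_2(\log5)<0$. By Theorem 3, for every $\beta$, almost every $\alpha<\alpha_{\max}$ and all large $K$, a run started away from the minimizer almost surely converges with one worker, diverges with $2^K$ workers, and converges with $5^K$ workers.

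## 6 Discussion

The first moment is the dividing line for the usual rules about outer momentum. At every order $p\ge1$, lowering the momentum or adding workers is an averaging operation on the iterates, so neither can destroy stability. Below the first moment, averaging gives no such guarantee. In Example 9 a single worker rarely meets an expanding inner trajectory. A large pool meets one in nearly every round, and only a still larger pool averages it away.

**Extensions.** It would be useful to have an identity like (5) for inner optimizers that keep their own state between blocks.

**Limitations.** The results concern linear or affine pseudo-gradients. At finite $K$ and general $p$ we characterize and bound $g_p$, but give no closed form. Theorem 3 does not decide the marginal case $F_p(w)=0$. Its almost-sure divergence statement requires invertible inner steps and excludes a null set of outer rates.

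## A Proofs

Symbols introduced in a proof are local to it, and constants $C$ may change from line to line.

### A.1 Proof of Theorem 2

**The law of the gaps.** The polynomial $\psi_\beta$ increases on $[0,(1+\beta)/(2\beta))$ towards $(1+\beta)^2/(4\beta)$, which exceeds $(1+\beta')^2/(4\beta')$. At $\beta=0$, read the fractions in $\beta$ as $\infty$. The radicand in the definition of $\nu$ therefore has only real positive zeros. It equals $(1-\beta')^2>0$ at $\zeta=1$, so its smallest zero $\zeta_*$ satisfies

$$
1<\zeta_*<(1+\beta)/(2\beta).
$$

Thus $\nu$ is analytic on $|\zeta|<\zeta_*$, with $\nu(0)=0$ and $\nu(1)=1$. It maps $[0,\zeta_*)$ onto $[0,(1+\beta')/(2\beta'))$ and satisfies

$$
(1+\beta')\nu-\beta'\nu^2=\psi_\beta.\tag{6}
$$

Comparing coefficients gives

$$
\nu_1=\frac{1+\beta}{1+\beta'},\qquad
\nu_2=\frac{(\beta'-\beta)(1-\beta\beta')}{(1+\beta')^3},\qquad
\nu_k=\frac{\beta'}{1+\beta'}\sum_{j=1}^{k-1}\nu_j\nu_{k-j}\quad(k\ge3).
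$$

All are non-negative, and they sum to $\nu(1)=1$. Differentiating (6) at $1$ gives the mean.

**The identity.** Let $R_t(\theta)=\theta-\alpha P_t(\theta)$, $y_t=R_t(\theta_t)$ and $y_{-1}=\theta_0$. From (1) we get $\theta_{t+1}=y_t-\alpha\beta u_t$ and $y_t-y_{t-1}=-\alpha u_t$, so

$$
\theta_{t+1}=(1+\beta)y_t-\beta y_{t-1}.\tag{7}
$$

Translate coordinates so that $\theta_0=0$. Let $\theta[J]$ and $y[J]$ be the last values of $\theta$ and $y$ in the run on $J$ with momentum $\beta'$. Both vanish for $J=\emptyset$. Put

$$
x_t=\mathbb E_\tau\theta[J_t],\qquad a_t=\mathbb E_\tau y[J_t],\qquad v_t=R_t(x_t).
$$

If $\tau_1>t$, then $J_t$ is empty. Given $\tau_1=k\le t$, we have $J_t=J'\cup\{t-k\}$, where $J'$ has the law of $J_{t-k}$. In that case

$$
y[J_t]=R_{t-k}(\theta[J']),\qquad\theta[J_t]=(1+\beta')\,y[J_t]-\beta'\,y[J'].
$$

The affine map $R_{t-k}$ commutes with expectations, so

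$$
a_t=\sum_{k=1}^t\nu_kv_{t-k},\qquad x_t=(1+\beta')a_t-\beta'\sum_{k=1}^t\nu_ka_{t-k}.
$$

For the formal generating functions this reads $a=\nu v$ and, by (6), $x=\psi_\beta v$. That is, $x_0=0$ and $x_{t+1}=(1+\beta)v_t-\beta v_{t-1}$, with $v_{-1}=0$ and $v_t=R_t(x_t)$. This is the recursion (7), so $x_t=\theta_t^\beta$. ∎

### A.2 Proof of Theorem 1(i) and (ii)

**Part (i).** This paragraph is valid for all $0<p\le\infty$. Let $\mathsf U=[\,0\;\;I\,]^\top$ and

$$
a_t=\|\mathsf EY_t\mathsf E^\top\|_p,\qquad a'_t=\|\mathsf EY_t\mathsf U\|_p,\qquad a''_t=\|\mathsf U^\top Y_t\|_p .
$$

For every $D$ we have $\mathsf T(D)\mathsf U=-\alpha\beta^2\mathsf E^\top+\beta\mathsf U$ and $\mathsf U^\top\mathsf T(D)=D\mathsf E+\beta\mathsf U^\top$. Hence

$$
a'_{t+1}\le\alpha\beta^2a_t+\beta a'_t,\qquad a''_{t+1}\le\|D\|_p(a_t+a'_t)+\beta a''_t .
$$

For $p<1$ the same bounds hold with each term raised to the power $p$. Since $\beta<1$, it follows that $a_t\to0$ implies $\|Y_t\|_p\to0$, and that

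$$
\rho_p\le\max\bigl\{\beta,\ \limsup_ta_t^{1/t}\bigr\}.\tag{8}
$$

If the error vanishes from every empty-buffer start, then $a_t\to0$. So some $\|Y_t\|_p<1$, which gives $\rho_p<1$. Conversely, $\rho_p<1$ gives geometric decay from every start.

**A conditioning principle.** Suppose $D_t=\mathbb E[D'_t\mid\mathcal C_t]$, where the $\sigma$-fields $\sigma(D'_t)\vee\mathcal C_t$ are independent across $t$. Since $\mathsf T$ is affine, $Y_t=\mathbb E[Y'_t\mid\mathcal C_0\vee\dots\vee\mathcal C_{t-1}]$. Jensen's inequality gives, for convex $f$ and $1\le p\le\infty$,

$$
\mathbb Ef(Y_t)\le\mathbb Ef(Y'_t),\qquad\|Y_t\|_p\le\|Y'_t\|_p.\tag{9}
$$

**The stable noise levels form an interval.** Let $0\le\sigma<\sigma'$. Let $\widetilde D$ equal $D$ with probability $\sigma/\sigma'$ and an independent copy of $D$ otherwise. Then $\widetilde D$ has the law of $D$, and $\mathbb E[\widetilde D^{\sigma'}\mid D]=D^\sigma$. By (9), stability at $\sigma'$ implies stability at $\sigma$. Taking $\sigma=0$ shows that $\rho(A)<1$ is necessary.

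Assume now that $\rho(A)<1$. Each $\|Y_t^\sigma\|_p$ is continuous in $\sigma$, and $\rho_p$ is the infimum of their $t$-th roots. The stable set is therefore relatively open, and equals $[0,\sigma_c)$ for some $\sigma_c\in(0,\infty]$.

**Part (ii).** It remains to show that $g_p=1/\sigma_c$, which we do by the classical input–output argument of Perron. Since $(\mathcal Hx)_t$ involves only earlier terms, the equation $x-\sigma\mathcal Hx=f$ has a unique solution sequence for each $f\in\mathcal X_p$. It is $x_t=f_t+\mathsf Ev_t$, where

$$
v_0=0,\qquad v_{t+1}=Av_t+\sigma\mathsf B\Delta_tx_t=\mathsf T(D_t^\sigma)v_t+\sigma\mathsf B\Delta_tf_t .
$$

If $\sigma<\sigma_c$, independence gives

$$
\sum_t\|v_t\|_p\le\sigma\|\mathsf B\|\,\|\Delta\|_p\sum_t\|Y_t^\sigma\|_p\sum_t\|f_t\|_p ,
$$

so $\mathcal I-\sigma\mathcal H$ is invertible. Conversely, suppose it is invertible, and take $f_t=\mathsf EA^tz_0$. By variation of constants, the solution is the error sequence of the run with $D^\sigma$ started at $z_0$. This sequence lies in $\mathcal X_p$ and so tends to zero, which gives $\sigma<\sigma_c$ by (i).

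Thus $r\mathcal I-\mathcal H$ with $r>0$ fails to be invertible exactly when $r\le1/\sigma_c$. ∎

### A.3 Proof of Theorem 1(iii)

**Even orders.** Let $p=2m$ and $\mathsf T=\mathsf T(D^\sigma)$. Since $(\mathbb E\mathsf T^{\otimes p})^t=\mathbb EY_t^{\otimes p}$, we have $\rho(\mathbb E\mathsf T^{\otimes p})\le\rho_p^p$. Under vectorization, $\mathbb E\mathsf T^{\otimes p}$ restricts to the map $X\mapsto\mathbb E[\mathsf T^{\otimes m}X(\mathsf T^{\otimes m})^\top]$ on symmetric matrices. The $t$-th power of this map sends $I$ to a matrix of trace $\mathbb E\|Y_t\|_F^p$, so both spectral radii equal $\rho_p^p$.

The map preserves the positive-semidefinite cone, so its spectral radius is an eigenvalue by the Krein–Rutman theorem. The determinant is thus nonzero for $\sigma<\sigma_c$. If $\sigma_c<\infty$, continuity of the spectral radius gives $\rho_p=1$ at $\sigma_c$, and the determinant vanishes there.

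**The two-sided bound.** Applying the theorem of Sharma et al. to $D^\sigma$ and using (ii) gives $g_2^2=\rho(\mathcal V\circ\mathcal G)$. By (ii), $g_p$ is non-decreasing in $p$, which proves one bound.

For the other we use the inequality of Ricard and Xu (2016). If $X$ is measurable for a $\sigma$-field given which $Z$ has mean zero, then

$$
\|X+Z\|_p^2\le\|X\|_p^2+(p-1)\|Z\|_p^2\qquad(2\le p<\infty),
$$

and the inequality is reversed for $1<p\le2$. The scalar case implies the vector case, by taking inner products with an independent standard Gaussian vector.

Let $p\ge2$ and $\kappa=c_p\sqrt{p-1}$. For a deterministic matrix $S$ and vector $z$,

$$
\|S\mathsf T(D^\sigma)z\|_p^2\le\|SAz\|^2+(p-1)\sigma^2\|S\mathsf B\Delta\mathsf Ez\|_p^2\le\|S\mathsf T(D^{\kappa\sigma})z\|_2^2 .
$$

The second step uses Minkowski's inequality $\|\sum_jZ_j^2\|_{p/2}\le\sum_j\|Z_j\|_p^2$, and then the definition of $c_p$ in each coordinate. Now $\|Y_t^{\kappa\sigma}z\|_2=\|S_tz\|$ for a deterministic $S_t$. Conditioning on $D_0$ and inducting on $t$ therefore gives $\|Y_t^\sigma z\|_p\le\|Y_t^{\kappa\sigma}z\|_2$, so $g_p\le\kappa g_2$.

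For $p\le2$ both inequalities reverse, and $g_p\ge\kappa g_2$. For an average of $W$ workers, applying the first inequality once per worker replaces $\kappa$ by $\kappa/\sqrt W$, with $c_p$ and $g_2$ those of one worker.

**Optimality.** Take $d=1$, $\beta=0$, and $D\in\{0,2\}$ with equal probabilities, so that $c_p=1$. For $\sigma=s/\sqrt\alpha$, Taylor expansion gives

$$
\mathbb E|1-\alpha D^\sigma|^p=1+p\alpha\bigl(\tfrac12(p-1)s^2-1\bigr)+O(\alpha^2).
$$

Hence $g_p^2\sim(p-1)\alpha/2$ as $\alpha\to0$, and $g_p^2/g_2^2\to p-1$. ∎

### A.4 Proofs of Theorem 1(iv), Corollary 4 and Proposition 5

We may assume $\beta<\beta'$. Let $N_t=|J_t|$.

**The rate inequality.** A fixed subsequence of the $D_t$ is again i.i.d. Thus (5) and Minkowski's inequality give $a_t(\beta)\le\mathbb E_\tau a_{N_t}(\beta')$, with $a_t$ as in A.2. Fix $r>\max\{\rho_p(\beta'),2\beta'/(1+\beta')\}$. Then $a_n(\beta')\le Cr^n$, so $a_t(\beta)\le C\,\mathbb Er^{N_t}$.

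By A.1 there is $\zeta\in(0,\zeta_*)$ with $\nu(\zeta)=1/r$. Conditioning on $\tau_1$ shows that $m_t=\zeta^t\,\mathbb Er^{N_t}$ satisfies

$$
m_t=\zeta^t\,\mathbb P(\tau_1>t)+\sum_{k=1}^tr\nu_k\zeta^k\,m_{t-k}.
$$

The weights $r\nu_k\zeta^k$ sum to one over $k\ge1$, so induction gives $m_t\le\sum_{s\le t}\zeta^s\mathbb P(\tau_1>s)$. This series converges, because $\mathbb P(\tau_1>s)\le\nu(\zeta_1)\zeta_1^{-s}$ whenever $\max\{1,\zeta\}<\zeta_1<\zeta_*$.

Hence $a_t(\beta)\le C\zeta^{-t}$. Since $1/\zeta>2\beta/(1+\beta)\ge\beta$, (8) gives $\rho_p(\beta)\le1/\zeta$. By (6),

$$
\chi_\beta(\rho_p(\beta))\le\chi_\beta(1/\zeta)=\frac1{\psi_\beta(\zeta)}=\frac1{\psi_{\beta'}(1/r)}=\chi_{\beta'}(r).
$$

Letting $r$ decrease proves (4). Applying (4) to each $D^\sigma$, including $\sigma=0$, proves the claims about the mean condition and $g_p$.

**Equality.** For a constant scalar $R=1-\alpha D$, the characteristic polynomial of $\mathsf T(D)$ is $\mu^2-(1+\beta)R\mu+\beta R$. If $R\ge4\beta/(1+\beta)^2$, its roots are non-negative, and the larger is at least $2\beta/(1+\beta)$. Then $\chi_\beta(\rho_p)=R$. The hypothesis ensures this at both momenta.

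**Corollary 4.** By (4), $\rho_1<1$ at both momenta. Here $z_{t+1}=\mathsf T(D_t)z_t+\mathsf B\xi_t$ with $z_t=(\theta_t,u_{t-1})$. Reversing the order of the i.i.d. pairs shows that $z_t$ has the law of

$$
\mathsf T(D_0)\cdots\mathsf T(D_{t-1})z_0+\sum_{s<t}\mathsf T(D_0)\cdots\mathsf T(D_{s-1})\mathsf B\xi_s ,
$$

which converges in $L^1$. For convex Lipschitz $f$, (5) gives

$$
\mathbb Ef(\theta_t^\beta)\le\sum_n\mathbb P(N_t=n)\,\mathbb Ef(\theta_n^{\beta'}).
$$

Since $N_t\to\infty$ almost surely, we may pass to the limit. Every convex $f$ is an increasing limit of convex Lipschitz functions, so monotone convergence completes the proof.

**Proposition 5.** If $(D_s)$ is admissible, then $(D_{t+s})_{s\ge0}$ remains admissible after conditioning on any event of positive probability in $\mathcal F_t$. This gives submultiplicativity of $\sup\|Y_t\|_p$. Also, $\|D_tX\|_p\le C\|X\|_p$ for $\mathcal F_t$-measurable $X$. Finally, a deterministic subsequence $(D_{j_n})$ is admissible for the filtration $(\mathcal F_{j_n})$. These are the only consequences of independence used for (i), (8) and (4). Those proofs therefore apply with each norm replaced by its supremum over admissible sequences. ∎

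### A.5 Proof of Theorem 3

**Three classical inequalities.** Let $S$ be a sum of $W$ independent copies of a real variable $X$, and write $\mathcal K(X;\ell)=\sup_x\mathbb P(x\le X\le x+\ell)$. We use the following (Petrov, 1995, Chapter 2).

- *von Bahr–Esseen.* If $\mathbb EX=0$ and $1\le q\le2$, then $\mathbb E|S|^q\le2W\,\mathbb E|X|^q$.
- *Rosenthal.* If $\mathbb EX=0$ and $q\ge2$, then $\mathbb E|S|^q\le C_q\bigl(W\mathbb E|X|^q+(W\mathbb EX^2)^{q/2}\bigr)$.
- *Kolmogorov–Rogozin.* If $0<\ell\le\ell'$, then $\mathcal K(S;\ell')\le C(\ell'/\ell)\bigl(W(1-\mathcal K(X;\ell))\bigr)^{-1/2}$.

Fix $C_0>1$ with $\|Q\|\le C_0$, and abbreviate $F_p=F_p(w)$.

**Upper bounds and part (i).** Work first on one noisy component. For $q\le1$, subadditivity gives $\mathbb E\|\widehat M\|^q\le W^{1-q}\mathbb E\|M_K\|^q$. For $q\ge1$, apply the first two inequalities to the entries of $\widehat M-\bar Q^K$. For $p\le2$, use $\|\cdot\|_p\le\|\cdot\|_q$ at the minimizing $q$. On the remaining components, $\widehat M=\bar Q^K$. Altogether,

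$$
\|\widehat M\|_p\le C\|\bar Q\|^K+e^{K(F_p+o(1))}\quad(p>0),\qquad\|\Delta\|_p\le e^{K(F_p+o(1))}\quad(p\ge1).\tag{10}
$$

We have $\mathsf T(D)=\mathsf T(I)-\mathsf B\widehat M\mathsf E$, and $\rho_p^p\le\mathbb E\|\mathsf T(D)\|_*^p$ for every operator norm $\|\cdot\|_*$. This gives the upper bound in (ii).

If $\alpha<\alpha_{\max}$, choose the norm so that $\|\mathsf T(I)\|_*<1$. Then (10) proves (i) for $p>0$. Since $A\to\mathsf T(I)$, the sums $\sum_t\|\Phi_t\|$ stay bounded for large $K$, and (3) gives the upper bound in (iii).

Finally, $\rho_0\le\rho_p$, and $F_p\downarrow F_0$ as $p\downarrow0$. This gives (i) at $p=0$ and the upper bound in (iv).

For the lower bounds, restrict everything to a noisy component $V$ that attains $F_p$. Let $n=\dim V$, and drop the index $i$.

**Three uniform estimates.** There is $\delta\in(0,1)$ such that, for all unit $e,v\in V$ and all $x\in V$,

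$$
\mathbb P(\|Qe\|>\delta)>\delta,\qquad
\max_{0\le j<n}\mathbb P(|v^\top M_je|>\delta)>\delta,\qquad
\mathbb P(\|M_ne-x\|>\delta)>\delta.\tag{11}
$$

We first prove qualitative versions for fixed $e,v$.

1. The common kernel of the support of $Q$ is invariant and differs from $V$, so it is zero. Hence $\mathbb P(Qe\ne0)>0$.
2. Consider the span of the images of $e$ under products of at most $j$ matrices from the support. It grows strictly with $j$ until it is invariant, so it equals $V$ at $j=n-1$. By continuity, $\mathbb P(v^\top M_je\ne0)>0$ for some $j<n$.
3. If $M_je$ were almost surely constant for all $j\le n$, then $Q=\bar Q$ on the span of $e,\bar Qe,\dots,\bar Q^{n-1}e$. That span would be invariant, hence equal to $V$, which contradicts noisiness. So some $M_je$ with $j\le n$ is non-constant. Applying item 1 to the difference of two independent copies shows that $M_{j+1}e$ is then non-constant too. Thus $\mathbb P((M_n-M_n')e\ne0)>0$ for an independent copy $M_n'$.

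Now consider the pairs $(e,v)$ that satisfy the first two bounds of (11) and $\mathbb P(\|(M_n-M_n')e\|>2\delta)>2\delta$. By Fatou's lemma they form an open set. These sets increase as $\delta\downarrow0$ and cover a compact product of spheres, so one $\delta$ works for all pairs. The triangle inequality gives the third bound of (11).

**From operator norms to fixed vectors.** Put $\pi_K(s)=\inf_{\|e\|=1}\mathbb P(\|M_Ke\|\ge s)$. Independence and (11) give

$$
\pi_{K+L}(ss')\ge\pi_K(s)\,\pi_L(s'),\qquad\pi_1(\delta)\ge\delta.\tag{12}
$$

In particular, $\Lambda$ is finite.

We next insert a short product to align $e$ with a top singular direction, a device used for irreducible matrix families by Feng (2009). If $v$ is a top right singular vector of $M$, then $\|Mx\|\ge\|M\|\,|v^\top x|$. Conditioning on the last $L$ factors and using (11), we get

$$
\sum_{j<n}\mathbb P(\|M_{L+j}e\|\ge\delta s)\ge\delta\,\mathbb P(\|M_L\|\ge s).
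$$

Take the largest term and append $n-j$ further factors. With $c=\delta^{n+1}/n$, this yields

$$
\pi_{L+n}(cs)\ge c\,\mathbb P(\|M_L\|\ge s).\tag{13}
$$

**Attainable growth rates.** Let $\mathcal A$ be the set of $(a,h)\in\mathbb R^2$ for which there are $a'>a$ and $h'<h$ with $\pi_K(e^{Ka'})\ge e^{-Kh'}$ for all large $K$. Splitting $K$ in fixed proportions and using (12) shows that $\mathcal A$ is convex. Iterating (12) shows that, whenever $\pi_L(s)>0$, the set contains all $(a,h)$ with $a<L^{-1}\log s$ and $h>-L^{-1}\log\pi_L(s)$. By (13), for every $q>0$,

$$
\sup_{\mathcal A}(qa-h)\ge\frac{\log(c^{q+1}S_L)}{L+n},\qquad S_L=\sup_{s>0}s^q\,\mathbb P(\|M_L\|\ge s).
$$

By (12), $\delta^{(q+1)L}\le S_L\le C_0^{qL}$. Therefore

$$
\mathbb E\|M_L\|^q\le\int_0^{C_0^{qL}}\min\{1,S_L/x\}\,dx\le(1+CL)S_L .
$$

Letting $L\to\infty$ gives $\sup_{\mathcal A}(qa-h)\ge\Lambda(q)$. Equivalently,

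$$
\sup_{\mathcal A}\Bigl[a-w+\frac{w-h}{q}\Bigr]\ge\varphi(q,w).
$$

The bracket is affine in $(a,h)$ and affine in $1/q$. For $p\le2$, the variable $1/q$ ranges over the compact interval $[1/2,1/p]$ and $\mathcal A$ is convex. The minimax theorem (Sion, 1958) then lets us exchange the minimum over $q$ with the supremum. Hence, for $p>0$ and $\varepsilon>0$, some $(a,h)\in\mathcal A$ satisfies

$$
a-w+\frac{w-h}{q}>F_p-\varepsilon\tag{14}
$$

for both $q\in\{2,p\}$ if $p\le2$, and for at least one of them if $p\ge2$.

Let $M_K'$ be an independent copy of $M_K$. Applying the last bound of (11) to the final $n$ factors gives $\mathbb P(\|(M_K-M_K')e\|\ge\delta s)\ge\delta\,\pi_{K-n}(s)$. So each $(a,h)\in\mathcal A$ satisfies, for all large $K$,

$$
\inf_{\|e\|=1}\mathbb P\bigl(\|(M_K-M_K')e\|\ge e^{Ka}\bigr)\ge e^{-Kh}.\tag{15}
$$

**Parts (ii) and (iii).** Fix a unit vector $e$, and write $(\widehat M-\widehat M')e=W^{-1}\sum_jZ_j$, where $\widehat M'$ is an independent copy and the $Z_j$ are i.i.d. and symmetric. The number $N$ of indices with $\|Z_j\|\ge e^{Ka}$ is binomial, with mean $\mu\ge We^{-Kh}$ by (15).

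A sum $S$ of fixed vectors with independent random signs satisfies $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(\|S\|^2\ge\frac12\mathbb E\|S\|^2)\ge\frac1{12}$. By symmetry of the $Z_j$,

$$
\mathbb E\Bigl\|\sum_jZ_j\Bigr\|^p\ge\tfrac1{12}\,2^{-p/2}\,e^{Kap}\,\mathbb EN^{p/2}.
$$

For $p\ge2$ we have $\mathbb EN^{p/2}\ge\max\{\mu,\mu^{p/2}\}$. For $p\le2$, Paley–Zygmund gives $\mathbb P(N>\mu/2)\ge\min\{\mu,1\}/8$. On that event $N\ge\max\{1,\mu\}/2$, so $\mathbb EN^{p/2}\ge\min\{\mu,\mu^{p/2}\}/16$. In both cases (14) yields

$$
m_K:=\inf_{\|e\|=1}\|(\widehat M-\widehat M')e\|_p\ge e^{K(F_p-\varepsilon-o(1))}.
$$

With the noise scaled by $\sigma>0$, the error obeys $e_{t+1}=\gamma\sigma(\widehat M_te_t-x_t)$, where $x_t$ is determined by $z_t$. For any fixed $x$,

$$
\mathbb E\|(\widehat M-\widehat M')e\|^p\le2^{p+1}\,\mathbb E\|\widehat Me-x\|^p .
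$$

Conditioning on $z_t$ gives $\|e_{t+1}\|_p\ge2^{-1-1/p}\gamma\sigma m_K\|e_t\|_p$. At $\sigma=1$ this proves the lower bound in (ii). For $p\ge1$, Theorem 1(ii) then gives $g_p\ge2^{-1-1/p}\gamma m_K$, which completes (iii).

**Part (iv): growth with high probability.** Enlarge $C_0$ so that $\|Q^{-1}\|\le C_0$. Then $(a_0,h_0)=(-\log C_0-1,\,w/2)$ lies in $\mathcal A$. Fix $0<\varepsilon<F_0/2$ and put $f=F_0-2\varepsilon>0$.

On $V$ we have $\varphi(q,w)\ge F_0$ for all $q\in(0,2]$. For each $p\in(0,2]$, the minimax argument thus gives $(a_p,h_p)\in\mathcal A$ satisfying (14) at $q=2$ and $q=p$, with $F_0$ in place of $F_p$. Since $a_p\le\log C_0$, the case $q=p$ forces $h_p<w+p\log C_0$.

Set $(a,h)=(1-\lambda)(a_p,h_p)+\lambda(a_0,h_0)\in\mathcal A$. Choosing first $\lambda>0$ and then $p$ small enough, we obtain

$$
h<w,\qquad a-w+\tfrac12(w-h)>f .
$$

Use orthonormal coordinates on $V$, and let $\ell=e^{Ka}/(2\sqrt n)$. By (15), for each unit $e$, some coordinate $X$ of $M_Ke$ satisfies $\mathbb P(|X-X'|\ge2\ell)\ge e^{-Kh}/n$. Therefore $\mathcal K(X;\ell)^2\le1-e^{-Kh}/n$, and so $1-\mathcal K(X;\ell)\ge e^{-Kh}/(2n)$. The Kolmogorov–Rogozin inequality with $\ell'=\max\{\ell,2We^{Kf}/\gamma\}$ gives

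$$
\delta_K:=\sup_{\|e\|=1,\;x}\mathbb P\bigl(\gamma\|\widehat Me-x\|<e^{Kf}\bigr)\le e^{-K(w-h)/2+o(K)}\max\bigl\{1,e^{K(w+f-a)}\bigr\}\to0.\tag{16}
$$

**Part (iv): the exceptional steps.** Suppose $\beta>0$, and put $s=(1-\alpha)/\alpha$. The blocks of $\mathsf T(D)$ commute, so

$$
\det\mathsf T(D)=\beta^n\det(I-\alpha D)=(\alpha\beta)^n\det(sI+\widehat M).
$$

Let $L_K=\log^-|\det(sI+\widehat M)|$, where $\log^-x=\max\{0,-\log x\}$. In terms of the eigenvalues $\mu_j$ of $\widehat M$, we have $L_K\le\sum_j\log^-|s+\operatorname{Re}\mu_j|$. Hence $\int_{\mathbb R}L_K^2\,ds\le4n^2$.

By Tonelli's theorem, $\sum_KK^{-2}\,\mathbb EL_K^2<\infty$ for almost every $s$, and so for almost every $\alpha$. Fix such an $\alpha$, so that $\|L_K\|_2=o(K)$. The least singular value of $\mathsf T(D)$ is at least $|\det\mathsf T(D)|/\|\mathsf T(D)\|^{2n-1}$. Thus every $z\ne0$ satisfies

$$
-CK-L_K\le\log\frac{\|\mathsf T(D)z\|}{\|z\|}\le CK.\tag{17}
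$$

**Part (iv): conclusion.** Since $\alpha\beta^2u_{-1}=(I-\gamma D_0)e_0-e_1$, every start satisfies $\|z_0\|\le e^{CK}\max\{\|e_0\|,\|e_1\|\}$. Fix an integer $m\ge1$. By (16), with probability at least $1-m\delta_K$ we have $\|e_{t+1}\|\ge e^{Kf}\|e_t\|$ for all $t<m$. On this event $\|z_m\|\ge e^{K((m-1)f-C)}\|z_0\|$. Using (17) on the complement, we get

$$
\mathbb E\log\frac{\|z_m\|}{\|z_0\|}\ge K\bigl((m-1)f-C\bigr)-o(K),
$$

uniformly over $z_0\ne0$.

For fixed $K$, (17) bounds the conditional second moments of successive $m$-step increments of $\log\|z_t\|$. The strong law for martingale differences now gives, almost surely,

$$
\liminf_t\frac1t\log\|z_t\|\ge K\,\frac{(m-1)f-C}{m}-o(K).
$$

The upper bound in (17) covers the times between multiples of $m$. The right side is positive for large $m$ and then large $K$, and it is a lower bound for $\log\rho_0$. Letting $K\to\infty$, then $m\to\infty$, then $\varepsilon\to0$ proves (iv).

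For $\beta=0$, use the same argument with $e_t$ in place of $z_t$ and $I-\alpha D$ in place of $\mathsf T(D)$. ∎

### A.6 Proofs of Proposition 7 and Corollary 6

**Averaging.** The average of $W+1$ i.i.d. matrices is the conditional expectation of the average of the first $W$, given the sum of all $W+1$. Now apply (9).

**Splitting.** Let $Q_k^{(j)}$ be the map of worker $j$ at inner step $k$, with batch $b/W$. A single worker that pools these batches uses $Q_k=W^{-1}\sum_jQ_k^{(j)}$. At each $k$, reassign the batches to the workers by an independent uniform permutation $\varsigma_k$. This preserves the law of the array, and

$$
\mathbb E_\varsigma\Bigl[\frac1W\sum_jQ_{K-1}^{(\varsigma_{K-1}(j))}\cdots Q_0^{(\varsigma_0(j))}\Bigr]=Q_{K-1}\cdots Q_0 .
$$

Again (9) applies. Both conditional-expectation relations are preserved when the noise is scaled, so Theorem 1(ii) gives the orderings of $g_p$.

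**Corollary 6.** For $q>1$, $\varphi_i(q,w)$ has the sign of $\Lambda_i(q)/(q-1)-w$. Hence $F_p(w)$ has the sign of $w_p-w$. By Theorem 3, $\lceil e^{wK}\rceil$ workers are eventually stable if $w>\max\{0,w_p\}$, and eventually unstable if $0\le w<w_p$. Monotonicity in $W$ completes the proof. ∎

### A.7 Proof of Proposition 8

In (a) and (b), take $\alpha=1$ and write $R=1-D$.

**Part (a).** Let $\beta=0$, and let $R\in\{0,r\}$ with equal probabilities, where $2<r<2^{1/p}$. Then $\mathbb E|R|^p<1<\mathbb ER$.

**Part (b).** Choose $\varepsilon\in(0,1)$ with $\varepsilon^{p-1}>2$, and let $r=(2-\varepsilon^p)^{1/p}$. Let $R$ equal $\varepsilon,r,-r$ with probabilities $\frac12,\frac14,\frac14$. Then $\bar D=1-\varepsilon/2$ satisfies the mean condition for every $\beta$. Since $\mathbb E|R|^p=1$, the recurrence is not $L^p$-stable at $\beta=0$.

For $\beta>0$, start (7) from $e_0=y_{-1}=1$ and set $k_t=e_t/y_{t-1}$. Then $k_0=1$ and $k_{t+1}=1+\beta-\beta/(R_tk_t)$. For small $\beta$, induction gives $|k_t-1|\le\beta(1+2/\varepsilon)\le\frac12$. Hence

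$$
\frac{|e_{t+1}|}{|e_t|}=\Bigl|(1+\beta)R_t-\frac{\beta}{k_t}\Bigr|\le|R_t+\beta(R_t-1)|+C\beta^2 .
$$

The bounds on the right are i.i.d., with $p$-th moment $1+p\beta(1-\varepsilon^{p-1}/2)+O(\beta^2)$. This is below one for small $\beta>0$. Stability follows from the first paragraph of A.2.

**Part (c).** Since $F_p(0)\le\max_i\Lambda_i(p)/p<0$, one worker is eventually stable. Choose $i$ with $\Lambda_i(1)>0$, and let $w$ be a subgradient of $\Lambda_i$ at $1$. Then $w>0$, because $\Lambda_i(p)<0$. Convexity gives $\Lambda_i(q)-(q-1)w\ge\Lambda_i(1)$ for all $q>0$, so $F_0(w)\ge\Lambda_i(1)/2>0$. Theorem 3(ii) gives instability at every positive order.

For existence, let $Q=-r$ with probability $1/r$ and $Q=1/4$ otherwise, where $r>1$. Then $-1<\bar Q<0$ and $\mathbb E|Q|>1$, while $\mathbb E|Q|^p\le4^{-p}+r^{p-1}<1$ for large $r$. ∎
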